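# Overshoot and Logarithmic Capacity in the Stabilization of Unknown Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask which property of an unknown linear system decides how large its state must become before a learner can stabilize it. For $n$-dimensional systems with a known invertible input matrix and well-conditioned eigenvectors, the answer is the logarithmic capacity of the set $\mathcal K$ containing the spectrum. We give a least-squares controller that does not know $\mathcal K$ and has overshoot at most $\max\{1,\operatorname{cap}\mathcal K\}^{n}e^{o(n)}$. If $\operatorname{cap}\mathcal K<1$, the overshoot is $\tilde O(\sqrt n)$, even when every mode is unstable. Under bounded noise, this exponential rate is optimal for every $\mathcal K$. Under Gaussian noise, where the learner may randomize and may fail, we prove that the threshold is sharp for every real $\mathcal K$ and that the rate is optimal for every interval. In particular, symmetric systems with spectrum in an interval of length $\ell>4$ cost exactly $(\ell/4)^{n+o(n)}$, and no exploration strategy lowers this rate.

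## 1 INTRODUCTION

We study the transient of an agent that must stabilize an unknown linear dynamical system along a single trajectory. We call the peak of the state during this process the *overshoot*.

**The cost of stabilizing from scratch:** The StabL algorithm of Lale et al. (2022) adds isotropic perturbations to an optimistic controller. It obtains $\mathrm{poly}(n,d)\sqrt T$ regret for long horizons, where $n$ and $d$ are the state and input dimensions. Its bound on the early state, however, is of order $(n+d)^{n+d}$ for every system. Chen and Hazan (2021) show that an overshoot of $2^{\Omega(n)}$ is unavoidable for some systems.

**A question raised by the Laplacian benchmark:** The first experiment of Lale et al. (2022) is a chain of three coupled nodes, with a symmetric state matrix and one actuator per node. Consider an unknown network of this kind with $n$ nodes. *Which such systems force an exponential overshoot, and what is the base of the exponential?*

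**Unstable modes do not give the answer:** The available system-dependent bounds are exponential in the number of unstable modes (Hu et al., 2022; Zhang et al., 2024). In the $n$-node version of the benchmark, about two thirds of the modes are unstable. We show that it can nevertheless be stabilized with the state near the noise level.

**The role of exploration:** The experiments of Lale et al. (2022) suggest that isotropic perturbations reduce the overshoot of an optimistic controller. A sharp lower bound must therefore cover learners that inject arbitrary adaptive random inputs for a full $n$ steps.

**Table 1: Overshoot bounds.** The first three rows allow an unknown input matrix. The others take $B_*=I$.

| Work | Bound | Setting |
|---|---|---|
| Lale et al. (2022) | $O((n+d)^{n+d})$ | Stabilizable |
| Chen et al. (2021) | $\ell_2$-gain $2^{O(n\log n)}$ | Fully actuated |
| Zhang et al. (2024) | $2^{O(k\log k+\log n+d-\log\mathrm{gap})}$ | $k$ unstable modes |
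| Chen and Hazan (2021) | at least $2^{\Omega(n)}$ | Gaussian state matrix |
| Ho (2026) | exact value | $n=1$, bounded noise |
| **This work** | exactly $\max\{1,\operatorname{cap}\mathcal K\}^ne^{o(n)}$ | Any $\mathcal K$, bounded noise |
| **This work** | exactly $\max\{1,\ell/4\}^ne^{o(n)}$ | Interval of length $\ell$, Gaussian noise |

#### Contributions:

**1)** We propose a **Kry**lov **L**earning algorithm, KryL. We show that regularized least squares in closed loop performs an exact Arnoldi iteration on a small perturbation of an enlarged system. This bounds its overshoot through capacity.

**2)** We show that the resulting exponential rate is optimal under bounded noise, for real and complex spectra.

**3)** We find a change of variables from systems to trajectories whose Jacobian is the same for every learner. Under Gaussian noise it gives the exact rate for intervals and the exact threshold for all real spectra.

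## 2 PRELIMINARIES

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal M_k$ for the real monic polynomials of degree $k$. The area of the unit sphere in $\mathbb R^j$ is $\omega_j=2\pi^{j/2}/\Gamma(j/2)$. For a list $Z$ of points, $\Delta(Z)=\prod_{i<j}|z_i-z_j|$. On symmetric matrices, $dA=\prod_{i\le j}dA_{ij}$ in any orthonormal basis.

Consider the system
$$x_{t+1}=A_*x_t+u_t+w_t,\qquad x_0=0,\qquad x_t\in\mathbb R^n. \tag{1}$$
A known invertible input matrix can be absorbed into $u_t$. A *learner* chooses $u_t$ as a Borel function of $x_0,\dots,x_t$ and an independent random seed.

Throughout, $\mathcal K\subset\mathbb C$ is compact, is symmetric about the real axis, and contains a real point.

**Assumption 2.1 (Spectral Set).** For some $\kappa\ge1$, the matrix $A_*$ belongs to
$$\mathcal S_n(\mathcal K,\kappa)=\{A\in\mathbb R^{n\times n}:\ \|p(A)\|\le\kappa\max_{\mathcal K}|p|\ \text{ for all real polynomials }p\}.$$
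The learner knows a number $L\ge\max\{1,\kappa\max_{z\in\mathcal K}|z|\}$, so that $\|A_*\|\le L$.

This class contains every symmetric or normal matrix with spectrum in $\mathcal K$. It also contains every diagonalizable matrix with spectrum in $\mathcal K$ and eigenvector condition number at most $\kappa$. Asymptotic statements are for $n\to\infty$ with $\mathcal K,\kappa,L$ fixed.

**Definition 2.1 (Minimax Overshoot).**

- *Bounded noise.* $\Psi_n$ is the infimum of $M$ such that some deterministic learner keeps $\sup_t\|x_t\|\le M$ for every $A_*\in\mathcal S_n(\mathcal K,\kappa)$ and every noise sequence with $\|w_t\|\le1$.
- *Gaussian noise.* Let the $w_t$ be independent $\mathcal N(0,I)$, and let $\Omega=\sup_t\|x_t\|/\sqrt{\log(t+3)}$. Then $\Phi_n$ is the infimum of $M$ such that some learner has $\mathbb P(\Omega\le M)\ge1/2$ for every $A_*\in\mathcal S_n(\mathcal K,\kappa)$.

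The logarithm in $\Omega$ is needed because Gaussian noise is unbounded.

**Definition 2.2 (Logarithmic Capacity).** $\log\operatorname{cap}\mathcal K$ is the supremum of $\iint\log|z-z'|\,d\nu(z)\,d\nu(z')$ over probability measures $\nu$ on $\mathcal K$.

We use three classical facts (Ransford, 1995, Chapters 3 and 5).

- **(F1)** If $\operatorname{cap}\mathcal K>0$, a unique measure attains the supremum. Adding finitely many points does not change the capacity. An interval of length $\ell$ has capacity $\ell/4$.
- **(F2)** $(\min_{p\in\mathcal M_m}\max_{\mathcal K}|p|)^{1/m}\to\operatorname{cap}\mathcal K$. Real coefficients suffice because $\mathcal K$ is symmetric.
- **(F3)** Let $F_m$ be the maximum of $\Delta(Z)$ over lists of $m$ points of $\mathcal K$. Then $F_m^{2/(m(m-1))}$ decreases to $\operatorname{cap}\mathcal K$.

## 3 KRYL

KryL is given in Algorithm 1. It knows $L$ but not $\mathcal K$ or $\kappa$, and it injects no exploration noise.

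> **Algorithm 1: KryL**
>
> **Input:** $\varepsilon,\lambda,T_w$. Set $\tau=0$.
>
> **For** $0\le t<T_w$:
>
> 1. Set $V_t=\lambda I+\sum_{s=\tau}^{t-1}x_sx_s^\top$ and $\hat A_t=\sum_{s=\tau}^{t-1}(x_{s+1}-u_s)x_s^\top V_t^{-1}$.
> 2. Apply $u_t=-\hat A_tx_t$ and observe $x_{t+1}$.
> 3. If $\det(V_t+x_tx_t^\top)<\varepsilon^{-2}\det V_t$, set $\tau=t+1$.
>
> **For** $t\ge T_w$: apply $u_t=-\bar Ax_t$, where $\bar A$ minimizes $\sum_{s<T_w}\|x_{s+1}-u_s-Ax_s\|^2$.

### 3.1 Adaptive Control with Resetting

In the first phase, KryL cancels its current estimate of the dynamics. It keeps its data only while each new state multiplies the determinant by at least $\varepsilon^{-2}$. When this fails, the next state is certain to be small, and a new *epoch* begins. Only the estimator is reset, never the system.

We take
$$\varepsilon=\frac1{4L\log(n+2)},\qquad\sqrt\lambda=\frac W\varepsilon,$$
where $W$ is chosen so that
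$$\big\|[\,w_\tau\ \cdots\ w_{\tau+2n-1}\,]\big\|\le W\quad\text{for all }\tau<T_w. \tag{2}$$
Under bounded noise we use $W=\sqrt{2n}$ and $T_w=\infty$.

### 3.2 Control with a Fixed Stabilizing Gain

Gaussian noise excites every direction, so the first phase also identifies $A_*$. For $\delta\in(0,1/5)$ and a large absolute constant $C_0$, we use
$$T_w=\lceil C_0n^3\log(4nL/\delta)\rceil,\qquad W=3\sqrt n+\sqrt{2\log(T_w/\delta)}.$$
The gain $-\bar A$ can then initialize any method that requires a stabilizing controller.

## 4 THEORETICAL ANALYSIS

Section 4.1 describes the obstacles. Sections 4.2 and 4.3 give the upper and lower bounds, and Section 4.4 combines them.

### 4.1 Challenges in Finding the Exact Rate

Without noise, a learner knows $A_*$ on the span of its past states. It can cancel everything except the response to the newest direction. The uncancelled part then follows the Arnoldi iteration, whose growth is governed by monic polynomials in $A_*$, and it vanishes after $n$ steps.

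Noise breaks this argument. The past states can be very badly conditioned, and nothing vanishes after $n$ steps. An analysis that loses a constant factor per step, or lets the transient run for $2n$ steps, gives the wrong base.

For the lower bound, random inputs take the trajectory out of the Krylov space. The reduction of adaptive algorithms to block Krylov methods (Chewi et al., 2023) covers about $\sqrt n$ steps, and we need $n$.

### 4.2 Overshoot Upper Bound of KryL

Define
$$k_\varepsilon=n+\frac{n\log(2L)}{\log(1/(2\varepsilon))}.$$
Our choice of $\varepsilon$ gives $k_\varepsilon\le2n$ and $k_\varepsilon=n+o(n)$.

**Lemma 4.1 (Least Squares Runs the Arnoldi Iteration).** Let $A_*$ be any matrix with $\|A_*\|\le L$, and suppose (2) holds. Then for all $t\le T_w$,
$$\|x_t\|\le\frac{4L^2W}{\varepsilon^2}\ \max_{0\le k<k_\varepsilon}\ \sup_G\ \min_{p\in\mathcal M_k}\|p(G)\|,$$
where $G$ ranges over $3n\times3n$ matrices with $\|G-A_*\oplus0\|\le2\varepsilon$.

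The proof is in Appendix A. It gives each time step its own auxiliary coordinate. Regularized least squares then becomes an orthogonal projection, and the noise becomes part of the system matrix. Combining the lemma with (F2) gives the following.

**Theorem 4.1 (Overshoot of KryL).** Suppose Assumption 2.1 holds, and let $\theta>\operatorname{cap}\mathcal K$. There is a constant $C=C(\mathcal K,\kappa,L,\theta)$ with the following properties. Under bounded noise,
$$\sup_t\|x_t\|\le C\sqrt n\,\log^2(n+2)\max\{1,\theta\}^n.$$
Under Gaussian noise, with probability at least $1-5\delta$, we have $\|A_*-\bar A\|\le1/2$ and
$$\Omega\le C\sqrt{n+\log(1/\delta)}\,\log^2(n+2)\max\{1,\theta\}^n.$$

The proof is in Appendix B.

### 4.3 Limits of Exploration

Once its seed and the noise are fixed, a learner is just a sequence of functions added to the dynamics. The next lemma shows that these functions do not affect the volume of the set of systems producing given Gram–Schmidt data.

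**Lemma 4.2 (Learner-Independent Jacobian).** Let $E$ be a Euclidean space of dimension $k$. Fix $x_1\in E\setminus\{0\}$ and Borel maps $f_t:E^t\to E$. For symmetric $A$ on $E$, define
$$x_{t+1}=Ax_t+f_t(x_1,\dots,x_t). \tag{3}$$
For almost every $A$, the vectors $x_1,\dots,x_k$ are independent. In that case let $Q=(q_1,\dots,q_k)$ be their Gram–Schmidt basis, and put $h_t=q_t^\top x_t>0$ and $a_t=q_t^\top Aq_t$.

The map $A\mapsto(Q,a_1,\dots,a_k,h_2,\dots,h_k)$ is a bijection from the set of such $A$ onto $\mathcal Q\times\mathbb R^k\times(0,\infty)^{k-1}$. Here $\mathcal Q$ is the set of orthonormal bases starting with $x_1/\|x_1\|$. Moreover,
$$dA=\omega_1\cdots\omega_{k-1}\,h_1^{-(k-1)}\,dQ\,da_1\cdots da_k\,dh_2\cdots dh_k, \tag{4}$$
where $dQ$ is the uniform probability measure on $\mathcal Q$.

The proof is in Appendix C. Comparing (4) in dimensions $n$ and $n-1$ bounds the density of $h_n$ by a ratio of two volumes. For an interval, this ratio is known exactly.

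**Theorem 4.2 (Sharp Lower Bound for Intervals).** Let $n\ge2$. Draw $A_*$ uniformly from the symmetric matrices with spectrum in a fixed interval of length $\ell>0$. Under Gaussian noise, every learner satisfies
$$\mathbb P(\|x_n\|\le M)\le\frac{2\sqrt n\,M}{(\ell/4)^{n-1}}\qquad\text{for all }M>0.$$

For other real sets we use a weaker bound. It holds even if the learner is told the eigenvalues.

**Theorem 4.3 (Lower Bound for Real Spectra).** Let $\mu_1\le\dots\le\mu_n$ lie in $[-L,L]$, and let $\eta\in(0,1]$ satisfy $\prod_{i<j}(\mu_j-\mu_i+\eta)\ge\eta^{-2n}$. Let $A_*=U\operatorname{diag}(\mu)U^\top$ with $U$ Haar orthogonal. Under Gaussian noise, every learner satisfies
$$\mathbb P\Big(\max_{t\le n}\|x_t\|\le M\Big)\le(3n^{3/2}+2L)\,\eta M\qquad\text{for all }M\ge1.$$

Both theorems are proved in Appendix D. They apply in particular to StabL, whatever the variance and duration of its perturbations.

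### 4.4 The Capacity Law

We can now state the main result.

**Theorem 4.4 (Capacity Law).** Let $\bar c=\max\{1,\operatorname{cap}\mathcal K\}$. For every $\kappa\ge1$:

1. $\Psi_n=\bar c^{\,n}e^{o(n)}$ and $\Phi_n\le\bar c^{\,n}e^{o(n)}$.
2. If $\mathcal K$ is a real interval, then $\Phi_n=\bar c^{\,n}e^{o(n)}$.
3. If $\mathcal K\subset\mathbb R$, then $\Phi_n\ge\bar c^{\,n/4}e^{-o(n)}$. Hence $\Phi_n$ grows exponentially if and only if $\operatorname{cap}\mathcal K>1$.
4. If $\operatorname{cap}\mathcal K<1$, then $\Phi_n$ is of order $\sqrt n$ up to a factor $\log^2n$.

KryL attains all the upper bounds. The proof is in Appendix E.

The same law governs the start-up cost. By (1), $\|u_t\|\le\|x_{t+1}\|+L\|x_t\|+\|w_t\|$, and $T_w$ is polynomial in $n$. For fixed $\delta$, KryL therefore pays a total cost $\sum_{t<T_w}(\|x_t\|^2+\|u_t\|^2)\le\bar c^{\,2n}e^{o(n)}$ to obtain its stabilizing gain. For intervals, Theorem 4.2 shows that this rate is optimal.

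## 5 EXAMPLES

We apply the results to four families of systems, and then show why the input matrix must be known.

**(1) Laplacian systems.** Let $A_*=aI-\mathcal L$, where $\mathcal L$ is the Laplacian of an unknown graph with weighted degrees at most $D$. The spectrum lies in $[a-2D,a]$, which has capacity $D/2$. If $D<2$, KryL has overshoot $\tilde O(\sqrt n)$ for every fixed $a$, however large. The $n$-node version of the benchmark in Section 1 has spectrum in $[0.99,1.03]$ and is far below the threshold.

**(2) Two bands.** The set $[-b,-a]\cup[a,b]$ has capacity $\frac12\sqrt{b^2-a^2}$. For $a=100$ and $b=100.01$, every mode grows at least a hundredfold per step in open loop, yet the overshoot is $\tilde O(\sqrt n)$. In contrast, spectra in $[-2.1,2.1]$ force an overshoot of $1.05^{\,n+o(n)}$.

**(3) Nonsymmetric systems.** Every matrix with numerical range in a convex set $\mathcal K$ lies in $\mathcal S_n(\mathcal K,1+\sqrt2)$ (Crouzeix and Palencia, 2017). The hard systems of Appendix E are normal, so their numerical ranges lie in $\mathcal K$ as well. An ellipse with semi-axes $a,b$ has capacity $(a+b)/2$. Systems with numerical range in this ellipse therefore cost $\max\{1,(a+b)/2\}^ne^{o(n)}$ under bounded noise.

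**(4) A critical set.** The set $[-2,2]\cup\{4\}$ has capacity $1$. Take $m=\lceil\sqrt n\rceil$ eigenvalues equal to $4$. By (F3), the other $n-m$ can be chosen in $[-2,2]$ with $\Delta\ge1$. The product in Theorem 4.3 is then at least $2^{m(n-m)}\eta^{m^2/2}$, so $\eta=e^{-\sqrt n/4}$ is admissible for large $n$. Thus $\Phi_n\ge e^{\sqrt n/4}/\mathrm{poly}(n)$, and the factor $e^{o(n)}$ in Theorem 4.4 cannot always be made polynomial.

**(5) An unknown input matrix.** Let $A_*=2I$, whose spectrum has capacity zero, and let the input matrix be unknown and Haar orthogonal. Given the noise and the seed, the images of the first $n-1$ inputs lie in a uniformly random hyperplane. The component of $x_{n-1}$ normal to this hyperplane is Gaussian with variance $(4^{n-1}-1)/3$. The overshoot is therefore exponential for every learner.

## 6 RELATED WORK

**Learning to stabilize:** Exponential transients appear in the bounds of Abbasi-Yadkori and Szepesvári (2011), Lale et al. (2022) and Chen et al. (2021). The closest lower bound is that of Chen and Hazan (2021). It follows a Gaussian matrix for $n/8$ steps and does not identify the base. Hu et al. (2022) and Zhang et al. (2024) avoid exponential dependence on $n$ when few modes are unstable. Ho (2026) finds the exact worst-case overshoot of (1) for $n=1$ and leaves higher dimensions open.

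**Potential theory in control:** Olshevsky (2016) uses logarithmic capacity to bound the control energy of a known system with few actuators. There small capacity is an obstacle, while here it is a help. Conformal maps of the uncertainty set also determine the robustness margins of time-invariant controllers (Khargonekar and Tannenbaum, 1985).

**Krylov methods and query lower bounds:** Several of our tools have classical sources.

- The polynomial description of the Arnoldi iteration and its link to capacity are standard (Greenbaum and Trefethen, 1994; Driscoll et al., 1998).
- Greenbaum (1989) treats an inexact iteration as an exact one on a larger matrix.
- Least-squares control with covariance resetting is described by Goodwin and Sin (1984).
- For $f_t=0$, formula (4) is the tridiagonalization Jacobian behind the models of Dumitriu and Edelman (2002).
- Appendix E uses a resisting oracle in the manner of Nemirovski and Yudin (1983). Chen and Hazan (2021) also give a separate lower bound for deterministic controllers.

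Lower bounds for a linear number of adaptive queries are known for ensembles with an explicit posterior (Braverman et al., 2020; Dereziński et al., 2026). Lemma 4.2 needs no description of the posterior.

## 7 CONCLUSION

In this paper, we showed that logarithmic capacity governs the overshoot of learning to stabilize a fully actuated system with known actuators. Below capacity one, the state stays near the noise level. Above it, the capacity is the exact base of the exponential under bounded noise, and also under Gaussian noise when the spectral set is an interval.

Two cases remain open under Gaussian noise. For real sets with gaps, our upper and lower bounds on the exponent can differ by a factor of four. For non-real sets, our only lower bounds come from their real subsets. It would also be interesting to find what replaces capacity in underactuated systems.

---

# Supplementary Material

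In Appendix A, we analyze one epoch of KryL. In Appendix B, we derive the state bound and the stabilizing gain. Appendix C proves the change of variables, and Appendix D applies it under Gaussian noise. Appendix E treats bounded noise and completes the proof of the main result.

## A LEAST SQUARES AS AN ARNOLDI ITERATION

**Proof of Lemma 4.1:** Put $\rho=\sqrt\lambda/\varepsilon=W/\varepsilon^2$ and $L'=L+\varepsilon\le5L/4$. We argue by induction over epochs, with the hypothesis that an epoch starts from a state of norm at most $L'\rho$. This holds for the first epoch. Fix an epoch and shift time so that it starts at $t=0$. We consider its steps $t<2n$, and Step 2 shows that there are no others.

*Step 1: Lifting.* Let $e_0,\dots,e_{2n-1}$ be the standard basis of $\mathbb R^{2n}$. On $\mathbb R^n\oplus\mathbb R^{2n}$ define
$$z_t=(x_t,\sqrt\lambda\,e_t),\qquad\tilde A=\begin{pmatrix}A_*&\lambda^{-1/2}[\,w_0\cdots w_{2n-1}\,]\\0&0\end{pmatrix}.$$
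Then $\tilde Az_t=(x_{t+1}-u_t,0)$. By (2), $\|\tilde A-A_*\oplus0\|\le\varepsilon$.

Let $y_t=z_t-\sum_{s<t}\alpha_sz_s$ be the component of $z_t$ orthogonal to $z_0,\dots,z_{t-1}$. With $X_t=[\,x_0\cdots x_{t-1}\,]$, the vector $\alpha$ minimizes $\|x_t-X_t\alpha\|^2+\lambda\|\alpha\|^2+\lambda$. Hence $\alpha=X_t^\top V_t^{-1}x_t$, and
$$\|y_t\|^2=\lambda(1+x_t^\top V_t^{-1}x_t)=\lambda\frac{\det(V_t+x_tx_t^\top)}{\det V_t}, \tag{5}$$
$$\tilde Ay_t=(x_{t+1}-u_t-\hat A_tx_t,\,0)=(x_{t+1},0). \tag{6}$$
By (5), a reset occurs at step $t$ exactly when $\|y_t\|<\rho$. By (6), $\|x_{t+1}\|\le L'\|y_t\|$. So the next epoch satisfies the induction hypothesis.

*Step 2: Length of the epoch.* Suppose that $\|y_t\|\ge\rho$ for all $t<k$, where $n<k\le2n$. Put $r_t=\|y_t\|/\sqrt\lambda\ge1/\varepsilon$. We multiply the identities (5) and expand the determinant in principal minors. Minors of order above $n$ vanish, so Hadamard's inequality gives
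$$\prod_{t<k}r_t^2=\det(I_k+X_k^\top X_k/\lambda)\le2^k\max_{|S|\le n}\prod_{t\in S}\frac{\|x_t\|^2}\lambda.$$
For $1\le t<k$ we have $\|x_t\|/\sqrt\lambda\le L'r_{t-1}$. We also have $\|x_0\|/\sqrt\lambda\le L'/\varepsilon\le L'r_{k-1}$. These bounds use distinct factors $r_t$, and at most $n$ of them occur on the right. Cancelling them leaves $\varepsilon^{-(k-n)}\le2^{k/2}L'^n$, that is,
$$(\sqrt2\,\varepsilon)^{-(k-n)}\le(\sqrt2L')^n\le(2L)^n.$$
Thus $k<k_\varepsilon\le2n$. The inequality $k<k_\varepsilon$ also holds trivially when $k\le n$.

*Step 3: The Arnoldi iteration.* Let $k$ be any step of the epoch, so that $\|y_t\|\ge\rho$ for $t<k$ and $k<k_\varepsilon$. Define
$$G=\tilde A+\sqrt\lambda\sum_{t<k}\frac{(0,e_{t+1})\,y_t^\top}{\|y_t\|^2}.$$
The $y_t$ are orthogonal, and so are the $e_{t+1}$. The added term therefore has norm at most $\sqrt\lambda/\rho=\varepsilon$, and $\|G-A_*\oplus0\|\le2\varepsilon$.

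By (6), $Gy_t=z_{t+1}$ for $t<k$. Induction gives $y_t=p_t(G)z_0$ with $p_t\in\mathcal M_t$ for $t\le k$. Since $y_k$ is orthogonal to $z_0,Gz_0,\dots,G^{k-1}z_0$,
$$\|y_k\|=\min_{p\in\mathcal M_k}\|p(G)z_0\|.$$
Finally, $\|z_0\|\le(L'+\varepsilon)\rho\le2L\rho$ and $\|x_{k+1}\|\le2L\|y_k\|$. ∎

## B STATE BOUND AND SYSTEM IDENTIFICATION

In this section we prove Theorem 4.1.

### B.1 State Bound in the First Phase

Fix $\theta'\in(\operatorname{cap}\mathcal K,\theta)$. By (F1) and (F2), there are $m$ and $q\in\mathcal M_m$ with $\kappa\max_{\mathcal K\cup\{0\}}|q|\le\theta'^m/2$. Hence $\|q(A_*\oplus0)\|\le\theta'^m/2$.

For $G$ as in Lemma 4.1, we have $\|G\|\le2L$ and $\|G^j-(A_*\oplus0)^j\|\le2\varepsilon j(2L)^{j-1}$. Since $\varepsilon\to0$, there is $n_0(\mathcal K,\kappa,L,\theta)$ such that $\|q(G)\|\le\theta'^m$ for $n\ge n_0$. For $k=jm+i$ with $0\le i<m$, the polynomial $z^iq(z)^j$ then gives
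$$\min_{p\in\mathcal M_k}\|p(G)\|\le(2L)^m\max\{1,\theta'\}^k.$$
For $n<n_0$, the polynomial $z^k$ gives the constant bound $(2L)^{2n_0}$. Since $k_\varepsilon=n+o(n)$ and $\theta'<\theta$, Lemma 4.1 yields
$$\sup_{t\le T_w}\|x_t\|\le C\,W\log^2(n+2)\max\{1,\theta\}^n \tag{7}$$
whenever (2) holds. This proves the claim for bounded noise.

### B.2 The Stabilizing Gain

Now let the noise be Gaussian, and write $T=T_w$. We use two standard results.

- For an $N\times n$ standard Gaussian matrix with $N\ge n$, each of the bounds $\sigma_{\max}\le\sqrt N+\sqrt n+s$ and $\sigma_{\min}\ge\sqrt N-\sqrt n-s$ fails with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- Let $v_t$ be predictable vectors, let $g_t$ be conditionally standard Gaussian scalars, and put $V=I+\sum v_tv_t^\top$. With probability at least $1-\delta'$, $\|V^{-1/2}\sum v_tg_t\|^2\le\log\det V+2\log(1/\delta')$ (Abbasi-Yadkori et al., 2011, Theorem 1).

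By the first result, with probability at least $1-2\delta$, both (2) and $\sum_{t\le T-2}w_tw_t^\top\succeq\frac34TI$ hold.

Put $m_t=A_*x_t+u_t=x_{t+1}-w_t$. Apply Lemma 4.1 with $p=z^k$. For $t<T$, it bounds $\|x_t\|$ and $\|m_t\|$ by a number $Y$ with $\log Y=O(n\log(2L)+\log(T/\delta))$, where the implied constant is absolute.

Apply the second result to each noise coordinate, with $v_t=m_t$ for $t\le T-2$ and with $v_t=x_t$ for $t\le T-1$. Outside a further event of probability $2\delta$, both choices satisfy
$$\Big\|V^{-1/2}\sum v_tw_t^\top\Big\|^2\le\beta^2:=n^2\log(1+TY^2)+2n\log(n/\delta).$$
For large enough $C_0$ we have $1+\beta^2\le T/16$.

Let $\Sigma=\sum_{t<T}x_tx_t^\top$. For a unit vector $\xi$, put $s=\sum_{t\le T-2}(\xi^\top m_t)^2$. Then
$$\xi^\top\Sigma\xi\ge s-2\beta\sqrt{1+s}+\tfrac34T\ge\tfrac34T-1-\beta^2\ge T/2.$$
Since $\bar A-A_*=(\sum_{t<T}w_tx_t^\top)\Sigma^{-1}$, it follows that
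$$\|\bar A-A_*\|\le\beta\,\|(I+\Sigma)^{1/2}\Sigma^{-1}\|\le2\beta/\sqrt T\le1/2.$$

For $t>T$ we therefore have $\|x_t\|\le\|x_T\|+2\max_{s<t}\|w_s\|$. With probability at least $1-\delta$,
$$\|w_s\|\le\sqrt n+\sqrt{2\log((s+1)(s+2)/\delta)}\quad\text{for all }s\ge0.$$
Together with (7), this gives the bound on $\Omega$. ∎

## C THE CHANGE OF VARIABLES

**Proof of Lemma 4.2:** We use induction on $k$. For $k=1$ the claim is $dA=da_1$.

For $k\ge2$, let $P$ be the orthogonal projection onto $E'=q_1^\perp$. Describe $A$ by $a_1$, the vector $v=PAq_1$, and the compression $A'=PA|_{E'}$. Then $dA=da_1\,dv\,dA'$.

We have $h_2q_2=Px_2=h_1v+Pf_1(x_1)$, and the last term does not depend on $A$. So $Px_2\ne0$ except for one value of $v$. Polar coordinates in $E'$ give
$$dv=h_1^{-(k-1)}\,\omega_{k-1}h_2^{k-2}\,dh_2\,dq_2, \tag{8}$$
where $dq_2$ is the uniform probability measure.

Fix $a_1$ and $v$, and put $x'_t=Px_{t+1}$. The remaining coordinate obeys
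$$q_1^\top x_{t+1}=a_1q_1^\top x_t+v^\top x_t+q_1^\top f_t(x_1,\dots,x_t),$$
which does not involve $A'$. Hence $x_1,\dots,x_{t+1}$ are fixed Borel functions of $x'_1,\dots,x'_t$. Moreover,
$$x'_{t+1}=A'x'_t+\big[(q_1^\top x_{t+1})\,v+Pf_{t+1}(x_1,\dots,x_{t+1})\big].$$
This is a recursion of the form (3) on $E'$, started from the fixed vector $x'_1=h_2q_2$. Its Gram–Schmidt data are $(q_t,a_t,h_t)_{t\ge2}$. The induction hypothesis gives the bijection and
$$dA'=\omega_1\cdots\omega_{k-2}\,h_2^{-(k-2)}\,dQ'\,da_2\cdots da_k\,dh_3\cdots dh_k.$$
Multiplying by (8) cancels the powers of $h_2$. Since $dq_2\,dQ'=dQ$, we obtain (4). ∎

## D LOWER BOUNDS UNDER GAUSSIAN NOISE

Condition on the learner's seed and on the whole noise sequence, which are independent of $A_*$. Then (1) has the form (3), with $f_t=u_t+w_t$ and $x_1=u_0+w_0$.

A Gaussian measure gives a ball the most mass when the two share a center (Anderson's inequality). So $\mathbb E\,h_1^{-j}\le\mathbb E\|w_0\|^{-j}$ for $j\ge0$. In particular,
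$$\mathbb E\,h_1^{-1}\le\frac2{\sqrt n}\ \ (n\ge2),\qquad\mathbb E\,h_1^{-(n-1)}\le\frac{\omega_n\sqrt{\pi/2}}{(2\pi)^{n/2}}\le2^{-n}\omega_n. \tag{9}$$

### D.1 Intervals, Proof of Theorem 4.2

Let $J$ be the interval and put $c=\ell/4$. Let $\mathcal B_k$ be the set of symmetric $k\times k$ matrices with spectrum in $J$, and let $Z_k$ be its volume.

*Step 1: Removing the last direction.* Fix a unit vector $\psi\perp x_1$ and put $E=\psi^\perp$. Consider the recursion (3) on $E$ in which each $f_t$ is replaced by its projection onto $E$.

Suppose that $A$ produces $q_n=\psi$ in the original recursion. Then $x_1,\dots,x_{n-1}$ lie in $E$. They are therefore also the trajectory of the compression $A_E$ in the projected recursion. So the coordinates of $A_E$ in Lemma 4.2 are those of $A$ with $q_n,a_n,h_n$ deleted. Comparing (4) for $k=n$ and $k=n-1$ gives
$$dA=\omega_{n-1}h_1^{-1}\,d\psi\,dA_E\,da_n\,dh_n,$$
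where $d\psi$ is the uniform probability measure.

If $A\in\mathcal B_n$, all Rayleigh quotients of $A$ lie in $J$. Hence $A_E$ has spectrum in $J$, and $a_n\in J$. Since $h_n\le\|x_n\|$,
$$\operatorname{vol}\{A\in\mathcal B_n:\|x_n\|\le M\}\le\omega_{n-1}h_1^{-1}\,Z_{n-1}\cdot4c\cdot M. \tag{10}$$

*Step 2: The volume ratio.* Let $\Gamma_k(s)=\pi^{k(k-1)/4}\prod_{j=0}^{k-1}\Gamma(s-j/2)$. The multivariate beta integral (Muirhead, 1982, Section 3.3) gives
$$Z_k=\ell^{k(k+1)/2}\,\Gamma_k\big(\tfrac{k+1}2\big)^2\big/\,\Gamma_k(k+1).$$
By the duplication formula, $Z_n/Z_{n-1}=(2c)^n\pi^{n/2}\,\Gamma(\frac{n+1}2)/\Gamma(n+\frac12)$. We apply that formula again and use $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$ to get
$$\frac{Z_n}{\omega_{n-1}Z_{n-1}}=\pi c^n\,\frac{\Gamma(n)}{\Gamma(n+\frac12)}\,\frac{\Gamma(\frac{n-1}2)}{\Gamma(\frac n2)}\ge\frac{4c^n}n.$$
Dividing (10) by $Z_n$ bounds the conditional probability by $nM/(h_1c^{n-1})$. Taking expectations and using (9) completes the proof. ∎

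### D.2 Real Spectra, Proof of Theorem 4.3

Let $\mathcal G$ be the event $\max_{t\le n}\|x_t\|\le M$.

*Step 1: A smoothed system.* Draw $\mu'_i$ independently and uniformly from $[\mu_i+(2i-2)\eta,\ \mu_i+(2i-1)\eta]$, and put $A'=U\operatorname{diag}(\mu')U^\top$. Then $\|A'-A_*\|\le2n\eta$. The spectrum of $A'$ lies in a fixed interval of length $\ell'=2L+2n$. Also $\mu'_j-\mu'_i\ge\mu_j-\mu_i+\eta$ for $i<j$, so $\Delta(\mu')\ge\eta^{-2n}$.

For ordered eigenvalues, the Weyl integration formula reads $dA=2^{-n}\omega_1\cdots\omega_n\,\Delta(\mu')\,d\mu'\,dU$ (Muirhead, 1982, Theorem 3.2.17). So the density of $A'$ is at most $(2\eta)^n/(\omega_1\cdots\omega_n)$.

On $\mathcal G$, each $h_t$ is at most $M$, and each $a_t$ lies in the interval of length $\ell'$. By (4) and (9),
$$\mathbb P_{A'}(\mathcal G)\le\frac{(2\eta\ell')^nM^{n-1}}{\omega_n}\,\mathbb E\,h_1^{-(n-1)}\le(\eta\ell'M)^n.$$
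Since a probability is at most one, $\mathbb P_{A'}(\mathcal G)\le\eta\ell'M$.

*Step 2: Returning to $A_*$.* Fix $U$, $\mu'$ and the seed. Stop the trajectory at time $n$, or earlier if its norm exceeds $M$. Before stopping, the conditional means of $x_{t+1}$ under $A_*$ and $A'$ differ by at most $2n\eta M$.

The relative entropy between the two stopped laws is therefore at most $\frac n2(2n\eta M)^2$. By Pinsker's inequality, the two probabilities of $\mathcal G$ differ by at most $n^{3/2}\eta M$. Averaging gives $\mathbb P_{A_*}(\mathcal G)\le(n^{3/2}+2n+2L)\eta M$. ∎

## E LOWER BOUND UNDER BOUNDED NOISE

Assume that $\gamma=\log\operatorname{cap}\mathcal K>0$, and fix $\eta\in(0,1)$. We show that $\Psi_n\ge e^{(1-\eta)\gamma n-o(n)}$.

### E.1 A Real Normal Matrix with Large Arnoldi Growth

The maximizing measure in (F1) is symmetric under conjugation, by uniqueness. Remove its mass in the strip $0<|\operatorname{Im}z|<r$ and normalize. By dominated convergence, for small $r$ the resulting measure $\nu$ satisfies $\iint\log|z-z'|\,d\nu\,d\nu\ge(1-\eta^2)\gamma$.

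Let $\alpha=\nu(\mathbb R)$. Independently draw $\lfloor\alpha n\rfloor$ points from $\nu$ conditioned on $\mathbb R$, and $\lfloor(1-\alpha)n/2\rfloor$ points from $\nu$ conditioned on the open upper half-plane. Add the conjugates of the latter.

Any two of these points are independent unless they are conjugates, and conjugates are at least $2r$ apart. So the expectation of $\log\Delta$ is $\frac{n^2}2\iint\log|z-z'|\,d\nu\,d\nu+O(n)$. Hence there is a conjugation-symmetric set $Z\subset\mathcal K$ of $N\in[n-3,n]$ points with
$$\log\Delta(Z)\ge\tfrac12(1-\eta^2)\gamma n^2-O(n).$$

Let $A_0$ be a real normal matrix with spectrum $Z$. Let $g$ be a real unit vector whose coefficients in a unitary eigenbasis all have modulus $N^{-1/2}$. Let $d_j$ be the distance from $A_0^{j-1}g$ to the span of $g,\dots,A_0^{j-2}g$, so that $d_1=1$. The Cauchy–Binet formula gives
$$(d_1\cdots d_k)^2=N^{-k}\sum_{Z'\subset Z,\ |Z'|=k}\Delta(Z')^2.$$
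Use this identity with $N$ in place of $k$, and then with $k=\lfloor(1-\eta)n\rfloor$. By (F3), $\log F_k=\frac12\gamma k^2+o(n^2)$, so
$$\prod_{j=k+1}^Nd_j\ge N^{-(N-k)/2}\,2^{-N/2}\,\frac{\Delta(Z)}{F_k}\ge e^{\eta(1-\eta)\gamma n^2-o(n^2)}.$$
The product has at most $\eta n+1$ factors. Thus $d_j\ge e^{(1-\eta)\gamma n-o(n)}$ for some $j\le N$.

Write $A_0$ in the Gram–Schmidt basis of $g,A_0g,\dots$, and pad it to size $n$ with a real point of $\mathcal K$ on the diagonal. The result $H$ is normal and upper Hessenberg, with spectrum in $\mathcal K$. Its subdiagonal is nonnegative, and $H_{21}\cdots H_{j,j-1}=d_j$.

### E.2 Hiding the Matrix from the Learner

Fix a deterministic learner. Choose a unit vector $w_0$ with $\|u_0+w_0\|\ge1$, and let all later noise be zero. Put $q_1=x_1/\|x_1\|$.

Suppose that $t<n$, that $q_1,\dots,q_t$ have been chosen, and that $x_t=\sum_{i\le t}\xi_iq_i$ with $\xi_t\ge0$. The learner now outputs $u_t$. Choose a unit vector $q_{t+1}$ orthogonal to the earlier ones, such that $u_t\in\operatorname{span}(q_1,\dots,q_{t+1})$ and $q_{t+1}^\top u_t\ge0$. Extending $\xi$ by zeros, define
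$$x_{t+1}=\sum_{i\le t+1}(H\xi)_i\,q_i+u_t.$$
Then $q_{t+1}^\top x_{t+1}\ge H_{t+1,t}\,q_t^\top x_t$.

At the end, set $Q=[\,q_1\cdots q_n\,]$ and $A_*=QHQ^\top$. This matrix is normal with spectrum in $\mathcal K$, so it lies in $\mathcal S_n(\mathcal K,\kappa)$. Because $H$ is Hessenberg, the constructed states are exactly the learner's trajectory on $A_*$. Hence $\|x_j\|\ge d_j$, which proves the claim.

### E.3 Combining the Bounds

**Proof of Theorem 4.4:** All the upper bounds follow from Theorem 4.1 with $\delta=1/10$. We let $\theta\downarrow\operatorname{cap}\mathcal K$, or fix $\theta<1$ for part 4.

The first state alone gives $\Psi_n\ge1$ and $\Phi_n\ge c_0\sqrt n$ for an absolute constant $c_0>0$. This proves all the lower bounds when $\operatorname{cap}\mathcal K\le1$.

Now let $\operatorname{cap}\mathcal K>1$. Letting $\eta\to0$ in Appendices E.1 and E.2 proves the lower bound on $\Psi_n$.

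If a learner has $\mathbb P(\Omega\le M)\ge1/2$ on every system in the class, the same holds under any prior on the class. Theorem 4.2 therefore gives, for an interval,
$$\Phi_n\ge\frac{\bar c^{\,n-1}}{4\sqrt{n\log(n+3)}}.$$
For general $\mathcal K\subset\mathbb R$, choose eigenvalues attaining $F_n$. By (F3), Theorem 4.3 applies with $\eta=\bar c^{\,-(n-1)/4}$. For large $n$ it gives
$$\Phi_n\ge\frac{\bar c^{\,(n-1)/4}}{2(3n^{3/2}+2L)\sqrt{\log(n+3)}}.\qquad∎$$
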